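# Prior Forgetting in the Full-Parameter Linear Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that learns in context can rely on the tasks it met in pretraining or on the demonstrations in its prompt. Lee [2025] showed that a linear-attention model with two trainable scalars first acquires the task prior and then forgets it completely. We determine what happens when all $(d+1)^2$ effective weights are trained from a small random initialization. In high dimension, with $n$ demonstrations and $d/n\to\delta$, we obtain the limiting learning curves uniformly over all training times. The model (a) learns the whole prior before it uses the context at all, (b) stays on a plateau of length $\sqrt d\log d/(8b)+O(\sqrt d)$, where $b$ is the task dispersion, and (c) then forgets the prior abruptly, but only down to the strength $\delta/(1+\delta)$. For Gaussian tasks we also prove that forgetting is incomplete for every $n\ge1$, $d\ge2$ and $b>0$, from almost every initialization.

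## 1 Introduction

Large language models can solve a new task from a few examples in the prompt, an ability called in-context learning (ICL) [Brown et al., 2020]. Two mechanisms contribute to it. In *task recognition* the model uses what pretraining taught it about likely tasks. In *task learning* it infers the task from the demonstrations [Pan et al., 2023, Lin and Lee, 2024].

Lee [2025] gave a solvable model of how these mechanisms compete during pretraining. The tasks are linear regressions with a nonzero mean $\mu$, and the learner is one layer of linear attention. Its reliance on the prior rises and then decays to zero (*prior forgetting*). Meanwhile it grows steadily more sensitive to irrelevant demonstrations (*in-context overfitting*).

That theorem concerns two scalars. The key-query matrix is frozen and the unknown vector $\mu$ is built into the value matrix, so gradient flow is a linear equation in the plane. The actual attention layer has a nonconvex quartic loss and must find $\mu$ by itself. For that model Lee gives only experiments. We therefore ask:

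> *When every weight is trained, how much of the prior is learned, when is it forgotten, and how much is kept?*

We answer all three parts in high dimension, for a class of task distributions that includes the Gaussian one. Both of Lee's phenomena occur in the full model. However, the two abilities emerge one after the other, and a definite fraction of the prior survives. We also show that part of the prior survives in every finite dimension $d\ge2$.

## 2 Related Work

In-context regression was introduced by Garg et al. [2022], and von Oswald et al. [2023] showed that linear attention can implement a gradient step for it. For centered tasks this step is optimal [Ahn et al., 2023, Mahankali et al., 2024], and gradient flow finds it from a structured initialization [R. Zhang et al., 2024a]. Y. Zhang et al. [2025] derive a logistic learning curve in that setting, and Kwon et al. [2026] treat centered tasks with general covariance. In these dynamical analyses the off-diagonal blocks of the weights stay at zero. With a nonzero task mean those blocks move, and they are essential here. Bai and Huang [2026] solve the finite-sample dynamics with the value matrix frozen, which makes the flow linear.

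For noncentral tasks, R. Zhang et al. [2024b] prove that attention followed by a linear MLP optimally takes one gradient step from $\mu$, and that attention alone has strictly larger risk. They prove convergence of gradient flow in a reduced parametrization by a starting point and a step matrix. Xie et al. [2025] study multiple heads and a trainable initial guess. For kernel regression with growing sample size, Turnbull and Simon [2026] use an approximate eigensystem to find that the mean task is learned before the in-context rule. The closest result to ours is Theorem 4.2 of Lee [2025]. We know of no earlier theorem describing the trajectory of the full attention layer on noncentral tasks.

Our proofs use several known ideas. Logistic solutions for two-layer linear networks come from Saxe et al. [2014], and balancedness from Du et al. [2018]. Escape from a saddle along its top eigenvector appears in Li et al. [2021] and Jacot et al. [2021]. Slow motion along a manifold of minimizers is studied by Katzenberger [1991] and Boursier et al. [2025]. Here that motion has to be followed over a distance that diverges with the dimension.

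## 3 Settings

Sections 3.1 and 3.2 recall the model and risks of Lee [2025], under a weaker assumption on the tasks. Section 3.3 extends the two strengths to arbitrary weights. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

### 3.1 In-Context Regression with the Full-Parameter Transformer

A prompt consists of covariates $x_1,\dots,x_{n+1}\in\mathbb R^d$ and the labels that a task $w\in\mathbb R^d$ assigns to the first $n$ of them. The prompt and the weights are

$$Z=\begin{bmatrix}x_1&\cdots&x_n&x_{n+1}\\ w^\top x_1&\cdots&w^\top x_n&0\end{bmatrix},\qquad P=\begin{bmatrix}*&*\\ p^\top&\kappa\end{bmatrix},\qquad Q=\begin{bmatrix}\bar Q&*\\ q^\top&*\end{bmatrix}.$$

The transformer outputs $-[Z+\frac1nPZ\operatorname{diag}(I_n,0)Z^\top QZ]_{d+1,n+1}$. The starred blocks do not affect this number. We collect the remaining weights as

$$u=(p,\kappa)\in\mathbb R^{d+1},\qquad U=-[\bar Q^\top\ \ q]\in\mathbb R^{d\times(d+1)},\qquad \Theta=(u,U).$$

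Multiplying out the blocks shows that the output is $\hat w^\top x_{n+1}$, where

$$\hat w=U\varphi,\qquad \varphi=\begin{bmatrix}Gv\\ w^\top Gv\end{bmatrix},\qquad v=p+\kappa w,\qquad G=\frac1n\sum_{i\le n}x_ix_i^\top. \tag{1}$$

### 3.2 Noncentral Tasks and Irrelevant Demonstrations

**Assumption 3.1 (Isotropic Covariates and Noncentral Tasks).** The covariates are i.i.d. $\mathcal N(0,I_d)$ and independent of $w=\mu+s$, where

$$|\mu|=1,\qquad \mathbb Es=0,\qquad \mathbb Ess^\top=\sigma^2I_d,\qquad \operatorname{Var}|s|^2\le C_s/d.$$

The *task dispersion* is $b=\sigma^2d>0$.

Lee's Gaussian model satisfies this with $C_s=2b^2$. The assumption also covers independent coordinates of bounded kurtosis, and finite task sets such as $\{\mu\pm\sqrt b\,e_i\}_{i\le d}$.

At test time the query is labeled by an independent copy $w_q$ of $w$, so the demonstrations are irrelevant to it. The training risk, generalization risk and generalization gap are

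$$L_{\rm train}=\mathbb E|w-\hat w|^2,\qquad L_{\rm test}=\mathbb E|w_q-\hat w|^2,\qquad \Delta L=L_{\rm test}-L_{\rm train}.$$

We train by the gradient flow $\dot\Theta=-\nabla L_{\rm train}(\Theta)$. *Initialization at scale $\varepsilon$* means that the entries of $\Theta(0)$ are i.i.d. $\mathcal N(0,\varepsilon^2)$.

### 3.3 Prior and In-Context Strengths for Arbitrary Weights

**Definition 3.2 (Strengths).** The *prior strength* $\alpha$ and the *in-context strength* $K$ are the coefficients that minimize $\mathbb E|\hat w-\alpha\mu-Kw|^2$. Explicitly,

$$K=\frac1b\,\mathbb E[s^\top\hat w],\qquad \alpha=\mu^\top\mathbb E\hat w-K. \tag{2}$$

The two-parameter transformer has $\hat w=G(\alpha\mu+Kw)$. On that model, these are exactly Lee's two strengths.

## 4 Main Results

We first decompose the loss (Theorem 4.1) and then describe the whole trajectory in high dimension (Theorem 4.2). Prior forgetting and in-context overfitting follow from this description. Finally we treat fixed dimension (Theorem 4.3).

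### 4.1 Training Dynamics

Let

$$N=\begin{bmatrix}I_d&\mu\\ \mu^\top&1+b\end{bmatrix},\qquad \lambda_\pm=\frac{2+b\pm\sqrt{4+b^2}}2,\qquad \mathcal V=\mathbb E|\hat w-\mathbb E\hat w|^2.$$

The eigenvalues of $N$ are $\lambda_+>2$, $\lambda_-\in(0,1)$ and $1$.

**Theorem 4.1 (Loss Decomposition).** *Under Assumption 3.1, every $\Theta$ satisfies $\mathbb E\hat w=UNu$ and*

$$L_{\rm test}=b+|\mu-UNu|^2+\mathcal V,\qquad \Delta L=2bK. \tag{3}$$

*Moreover, with $k_d=\frac n{n+d+1}+\frac1d$,*

$$L_{\rm train}\ge b(1-k_d)+|\mu-UNu|^2+\frac b{k_d}(K-k_d)^2. \tag{4}$$

The dynamics is described by two profiles that do not depend on $d$. The *learning profile* is

$$M(t)=\frac1{1+e^{-4\lambda_+t}}.$$

For $\delta\ge0$, put $\gamma=1+\delta$ and $\beta=\delta/b$, and consider

$$\bar p'=-\beta\bar a^2(\bar p+\bar\kappa),\qquad \bar\kappa'=\bar a-\bar a^2\big(\gamma\bar\kappa+\beta(\bar p+\bar\kappa)\big),\qquad \bar a'=\bar\kappa-\bar a\big(\gamma\bar\kappa^2+\beta(\bar p+\bar\kappa)^2\big). \tag{5}$$

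This system has a unique solution with $(\bar p,\bar\kappa,\bar a)=e^\tau(0,1,1)+O(e^{3\tau})$ as $\tau\to-\infty$. The *forgetting profile* is

$$k=\bar a\bar\kappa,\qquad V=\bar a^2\big(\gamma\bar\kappa^2+\beta(\bar p+\bar\kappa)^2\big).$$

For $\delta=0$ it is $k(\tau)=1/(1+e^{-2\tau})$ and $V=k^2$.

**Theorem 4.2 (Full-Parameter Training Dynamics).** *Let Assumption 3.1 hold with $b$ and $C_s$ fixed. Let $d\to\infty$ with $d/n\to\delta\in[0,\infty)$, and initialize at any scale $\varepsilon>0$ with $\varepsilon d\to0$. On events whose probability tends to one, there are times*

$$T_1=(1+o(1))\frac{\log(1/\varepsilon)}{2\lambda_+},\qquad T_2=T_1+\frac{\sqrt d\,\log d}{8b}+O(\sqrt d)$$

*such that, uniformly over all $t\ge0$ and with $\tau=2b(t-T_2)/\sqrt d$,*

$$\begin{aligned}\alpha(t)&=M(t-T_1)-k(\tau)+o(1),\\ K(t)&=k(\tau)+o(1),\\ L_{\rm test}(t)&=b+\big(1-M(t-T_1)\big)^2+bV(\tau)+o(1).\end{aligned} \tag{6}$$

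*The function $k$ is strictly increasing. Both $k$ and $V$ tend to $0$ at $-\infty$ and to $1/(1+\delta)$ at $+\infty$. In particular, $\lim_{t\to\infty}L_{\rm train}(t)=\inf_\Theta L_{\rm train}+o(1)$.*

The condition $\varepsilon d\to0$ says only that the norm of the initial weights tends to zero. No alignment or exact balance is imposed. The proofs of both theorems are in Appendix D.

### 4.2 Prior Learning, Plateau and Prior Forgetting

Equation (6) describes three phases.

1. **Prior learning.** In a window of width $O(1)$ around $T_1$, the prior strength rises from $0$ to $1$. The in-context strength remains $o(1)$.
2. **Plateau.** Until shortly before $T_2$, the model performs the mean task $\mu$ and does no task learning.
3. **Prior forgetting.** In a window of width $O(\sqrt d)$ around $T_2$, the prior strength falls to $\delta/(1+\delta)$. The in-context strength gains what the prior strength loses.

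The last window is shorter than the plateau by a factor of order $\log d$, so forgetting is abrupt.

The proof also shows how the weights behave when $\delta>0$. At the start of the plateau, $p/\kappa$ is close to a positive multiple of $\mu$. During forgetting, $p/\kappa=-z(\tau)\mu+o(1)$, where $z$ increases from $0$ to $1$. Thus the value vector $v$ turns toward $w-\mu$, while the mean prediction stays at $\mu$.

The final strengths are asymptotically those of the rule $\mu+\frac n{n+d+1}G(w-\mu)$, which R. Zhang et al. [2024b] proved optimal for attention with an MLP. Their lower bound on the disadvantage of attention alone tends to zero in our limit.

### 4.3 Generalization Gap and Risk

By (3) and (6), the gap follows the strictly increasing curve $2bk(\tau)$. This is in-context overfitting in the full model.

The generalization risk is u-shaped. It falls from $1+b$ to $b$, the least value any predictor can attain, and ends at $b+b/(1+\delta)$. Stopping on the plateau is therefore asymptotically optimal against irrelevant demonstrations.

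The table compares the two models in the limit $d/n\to\delta$.

| | Two parameters [Lee, 2025] | All parameters |
|---|---|---|
| Emergence of the two abilities | together | prior first |
| Peak prior strength | below $1/2$ | $1$ |
| Final prior strength | $0$ | $\delta/(1+\delta)$ |
| Final training risk | $(1+b)\delta/(1+\delta)$ | $b\delta/(1+\delta)$ |
| Final gap | $2b/(1+\delta)$ | $2b/(1+\delta)$ |

Training all weights lowers both final risks by $\delta/(1+\delta)$. Lee observed a decrease in both risks experimentally.

### 4.4 Dependence on Context Length and Task Dispersion in Fixed Dimension

Let $\mathcal S$ be the set of critical points of $L_{\rm train}$ with positive semidefinite Hessian.

**Theorem 4.3 (Forgetting Is Never Complete).** *Let $w\sim\mathcal N(\mu,\sigma^2I_d)$, $n\ge1$, $d\ge2$ and $b>0$, and put $\omega=\frac{d-1}{n+d+1}$. From Lebesgue-almost every initialization, gradient flow converges to a point of $\mathcal S$. Moreover:*

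*(i) Every point of $\mathcal S$ satisfies*
$$\alpha\ge\frac{n\,\omega^2}{4(n+2)}>0.$$

*(ii) Fix $d$ and $b$. As $n\to\infty$, $(\alpha,K)\to(0,1)$ uniformly on $\mathcal S$. Yet there is $c(d,b)>0$ such that, for every $n$, $\sup_t\alpha(t)\ge c(d,b)$ with probability tending to one as $\varepsilon\to0$.*

*(iii) Fix $n$ and $d$. Then*
$$\liminf_{b\to0}\ \inf_{\mathcal S}\alpha\ge\frac n{n+2}\Big(1-\frac{1+\omega}d\Big).$$

The proof is in Appendix D. By (iii), a large model keeps nearly all of the prior if $b$ is small enough. Hence Theorem 4.2 cannot hold uniformly as $b\to0$.

For fixed $b$, the two theorems together cover all but finitely many sizes with $d/n$ bounded.

**Corollary 4.4.** *For Gaussian tasks and any $b,\delta_0>0$, there is $c>0$ with the following property. For all but finitely many pairs $(n,d)$ with $2\le d\le\delta_0n$, and all sufficiently small $\varepsilon$, we have $\sup_t\alpha(t)-\alpha(\infty)\ge c$ with probability at least $0.99$.*

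*Proof.* Apply Theorem 4.2 along subsequences on which $d/n$ converges. This gives $d_0$ such that the claim holds with drop $1/(2+2\delta_0)$ whenever $d\ge d_0$ and $\varepsilon\le d^{-2}$. For each $d<d_0$, Theorem 4.3(ii) gives a drop of $c(d,b)/2$ for all large $n$. ∎

## 5 Conclusion

Prior forgetting and in-context overfitting occur in the fully trained attention layer. In high dimension the layer first learns the entire prior, keeps it for a time of order $\sqrt d\log d$, and then gives up the fraction $n/(n+d)$ of it. Complete forgetting at finite context length is a consequence of the two-parameter restriction.

Our results concern population gradient flow, one head and isotropic data. The curves (6) are asymptotic, and we prove monotonicity for the limiting profile $k$ only. Rates of convergence in (6), and the case of anisotropic tasks, are left open.

## A Notation

We write $L=L_{\rm train}$, and $e_\kappa$ for the last coordinate vector of $\mathbb R^{d+1}$. Put

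$$h=d^{-1/2},\qquad m=p+\kappa\mu,\qquad r=\mu-UNu,\qquad R=|\Theta|.$$

The matrix $E=h[I_d\ \ 0]$ has $|E|=1$ and $\|E\|=h$. We decompose

$$U=aE+\xi,\qquad a=\langle U,E\rangle.$$

Symmetric matrices $H_d$ and $H$ are defined by

$$u^\top H_du=\Big(1+\frac{d+1}n\Big)\kappa^2+\frac d{nb}|m|^2,\qquad u^\top Hu=\gamma\kappa^2+\beta|m|^2.$$

In the setting of Theorem 4.2 we have $\|H_d-H\|\to0$. There, $c,C>0$ denote constants depending only on $b,\delta,C_s$, and $d$ is taken large. The symbol $o(1)$ refers to $d\to\infty$ with any auxiliary times $S,T,\tau_0$ fixed.

Since $L\ge0$, the flow exists for all $t\ge0$. Since $L(\theta u,U/\theta)=L(u,U)$, it conserves $|U|^2-|u|^2$.

## B Moments of the Attention Features

The Gaussian fourth-moment formula gives

$$\mathbb E[Gv\mid w]=v,\qquad \operatorname{Cov}(Gv\mid w)=\frac1n\big(vv^\top+|v|^2I\big). \tag{7}$$

Since $v=m+\kappa s$, it follows that

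$$\mathbb E\varphi=Nu,\qquad \operatorname{Cov}(Gv,s)=\kappa\sigma^2I,\qquad \operatorname{Cov}(Gv)=\sigma^2(u^\top H_du)I+\frac{mm^\top}n. \tag{8}$$

**Lemma B.1.** *In the setting of Theorem 4.2,*

$$K=h\kappa a+K_1,\qquad \Omega:=\operatorname{Cov}(\varphi)=bh^2(u^\top H_du)I_{d+1}+\Omega_1.$$

*Here $K_1$ is a bilinear form of norm at most $Ch^2$ in $u$ and the last column of $U$. The matrix $\Omega_1$ is quadratic in $u$, has rank at most three, and satisfies $|\Omega_1|\le Ch^2|u|^2$. Consequently,*

$$\mathcal V=bh^2|U|^2u^\top H_du+O(h^2\|U\|^2|u|^2), \tag{9}$$

*and gradient flow takes the form*

$$\begin{aligned}\dot u&=2NU^\top r+2bha\,e_\kappa-2bh^2|U|^2H_du+O\big(h^2\|U\|(1+\|U\||u|)\big),\\ \dot U&=2r(Nu)^\top+2bh\kappa E-2bh^2(u^\top H_du)U+O\big(h^2|u|(1+\|U\||u|)\big).\end{aligned} \tag{10}$$

*Proof.* We have $w^\top v=\mu^\top m+s^\top(m+\kappa\mu)+\kappa|s|^2$, so $\operatorname{Var}(w^\top v)\le Ch^2|u|^2$. By (7) and $1/n\le Ch^2$, the same bound holds for $\operatorname{Var}(w^\top Gv)$. Cauchy–Schwarz in each direction gives $|\operatorname{Cov}(s,w^\top Gv)|\le Ch^2|u|$. With (8), this proves the claim on $K$.

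Both diagonal blocks of the positive semidefinite matrix $\Omega$ have norm at most $Ch^2|u|^2$, hence so does $\Omega$. By (8), $\Omega_1$ consists of $mm^\top/n$ and one further row and column. This gives its rank and norm.

Finally, $\mathcal V=\operatorname{tr}(U\Omega U^\top)$. The term $\operatorname{tr}(U\Omega_1U^\top)$ is a quadratic form in $u$ of norm $O(h^2\|U\|^2)$, and its $U$-gradient is $2U\Omega_1$. This gives (9). Differentiating the bias–variance identity $L=b+|r|^2+\mathcal V-2bK$ gives (10). ∎

## C Lemmas on Differential Equations

The first two lemmas will each be used twice, once for learning and once for forgetting. The Euclidean spaces in them may depend on $d$.

**Lemma C.1 (Leaving a Saddle).** *Let $\mathcal A\preceq\lambda I$ be symmetric, with $\lambda\ge c$. Let $e$ be a unit vector, let $x(t)=x(t_0)e^{\lambda(t-t_0)}>0$, and let $\|\cdot\|_*\le|\cdot|$ be a norm. Suppose that on an interval starting at $t_0$,*

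$$X=xe+Y+\Xi,\qquad \Xi(t)=\int_{t_0}^te^{(t-t')\mathcal A}F_3(X(t'))\,dt',$$

*where $|F_3(X)|\le C\|X\|_*^3$ and $\|Y\|_*\le o(1)\sqrt x$. Then there is a constant $x_*>0$ such that $|\Xi|\le Cx^3+o(1)x^{3/2}$ as long as $x\le x_*$.*

*Proof.* While $|\Xi|\le x$, we have

$$|\Xi(t)|\le C\int_{t_0}^t\frac{x(t)}{x(t')}\big(x(t')^3+o(1)x(t')^{3/2}\big)dt'\le Cx(t)^3+o(1)x(t)^{3/2}.$$

For small $x_*$ the right side is strictly less than $x(t)$, so the condition $|\Xi|\le x$ persists. ∎

**Lemma C.2 (Following an Unstable Orbit).** *Let $F(X)=\mathcal AX+F_3(X)$, where $\mathcal A\preceq\lambda I$ is symmetric, $\lambda>0$ is fixed, and $\|DF_3(X)\|\le C|X|^2$. Let $X_*'=F(X_*)$ on $\mathbb R$, with $|X_*(t)|\le C\min(1,e^{\lambda t})$. Suppose that for every large fixed $S$:*

*(a) $|X(-S)-X_*(-S)|\le Ce^{-3\lambda S}+o(1)$;*

*(b) $|X'-F(X)|=o(1)$ on $[-S,S]$, up to the first time that $|X-X_*|=1$.*

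*Then $X-X_*=o(1)$ uniformly on every compact interval.*

*Proof.* Fix $T$, take $S>T$, and put $\Delta=|X-X_*|$. While $\Delta\le\min(1,e^{\lambda t})$, its upper derivative is at most $(\lambda+C\min(1,e^{2\lambda t}))\Delta+o(1)$. Grönwall's inequality gives

$$\Delta(t)\le C_Te^{\lambda t}\big(e^{-2\lambda S}+o(1)\big)\qquad(-S\le t\le T),$$

with $C_T$ independent of $S$. For large $S$ this maintains the assumed bound on $\Delta$. Let $d\to\infty$ and then $S\to\infty$. ∎

**Lemma C.3 (Forgetting Profile).** *The solution of (5) with the stated asymptotics exists, is unique, and is bounded on $\mathbb R$. It satisfies $k'>0$, and $k,V\to1/\gamma$ as $\tau\to\infty$. If $\delta>0$, then $z=-\bar p/\bar\kappa$ increases from $0$ to $1$.*

*Proof.* The linear part of (5) has eigenvalues $1,0,-1$, and the rest is cubic. Duhamel's formula from $-\infty$ is therefore a contraction among curves with the prescribed asymptotics on a half-line $(-\infty,-S]$. This gives existence there, and uniqueness.

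The quantity $\bar a^2-\bar p^2-\bar\kappa^2$ is conserved, so it is zero. If $\delta=0$, then $\bar p=0$ and $k'=2k(1-k)$, which proves the claims.

Let $\delta>0$. Substituting $\bar a/\bar\kappa=\sqrt{1+z^2}$ into (5) gives

$$k'=\frac{(2+z^2)k}{\sqrt{1+z^2}}\,\Phi,\qquad z'=\sqrt{1+z^2}\,\Psi,$$

where

$$\Phi=1-k\chi(z),\qquad \chi(z)=\gamma+\beta(1-z)\Big(1-\frac z{2+z^2}\Big),\qquad \Psi=\beta k(1-z^2)-z(1-\gamma k).$$

On $[0,1]$ we have $\chi\ge\gamma$ and $\chi'<0$.

As $\tau\to-\infty$ we have $\bar p\sim-\beta e^{3\tau}/3$, so $z\sim\beta k/3$. Hence initially $\Phi>0$, $\Psi>0$ and $0<z<1$. While these conditions hold, $k$ and $z$ increase and $k<1/\gamma$. Thus the solution is bounded, and $\bar\kappa^2=k/\sqrt{1+z^2}$ cannot return to zero.

Suppose the conditions first fail at a finite time. At $z=1$ we have $\Phi=-\Psi$, so in every case at least one of $\Phi,\Psi$ vanishes at that time.

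- If both vanish, the orbit reaches an equilibrium in finite time, which is impossible.
- If only $\Phi$ vanishes, then $\Phi'=-k\chi'(z)z'>0$, which is impossible at a first zero.
- If only $\Psi$ vanishes, then $\Psi'=(\beta(1-z^2)+\gamma z)k'>0$, which is again impossible.

So $(k,z)$ increases for all time, to a point where $\Phi=\Psi=0$. When $\Phi=0$,

$$\Psi=\beta k(1-z)\Big(1+\frac{z^2}{2+z^2}\Big).$$

The limit therefore has $z=1$ and $k=1/\gamma$. Finally, $V=k^2(\gamma+\beta(1-z)^2)\to1/\gamma$. ∎

## D Proofs

### Proof of Theorem 4.1

The identity $\mathbb E\hat w=UNu$ follows from (8). Separating means from fluctuations gives (3).

For (4), let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the centered coordinates of $\varphi$. Cauchy–Schwarz gives

$$(bK)^2\le\mathcal V\sum_i\|\Pi s_i\|_{L^2}^2.$$

By (8), $\operatorname{Cov}(Gv)\succeq\kappa^2\sigma^2\frac{n+d+1}nI$ and $\operatorname{Cov}(Gv,s)=\kappa\sigma^2I$. So the span of the first $d$ centered coordinates contributes at most $bn/(n+d+1)$ to the sum. It contributes zero if $\kappa=0$.

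The last coordinate adds at most one orthogonal direction. By Bessel's inequality for the orthonormal family $(s_i/\sigma)$, that direction contributes at most $\sigma^2=b/d$. Hence $\mathcal V\ge bK^2/k_d$. Inserting this into (3) and completing the square gives (4). ∎

### Proof of Theorem 4.2

The claims about the profiles are Lemma C.3. All estimates below are uniform over the event defined in Step 1.

**Step 1: learning the prior.** Write $\dot\Theta=\mathcal A\Theta+F_3(\Theta)$, where $\mathcal A=-\nabla^2L(0)$ and $F_3=-\nabla(|UNu|^2+\mathcal V)$. Put $\|\Theta\|_*=\max(|u|,\|U\|)$. Lemma B.1 and $h|U|\le\|U\|$ give $|F_3(\Theta)|\le C\|\Theta\|_*^3$.

By (10), $\mathcal A$ is within $O(h)$ in operator norm of

$$\mathcal A_0(u,U)=\big(2NU^\top\mu,\ 2\mu(Nu)^\top\big).$$

The nonzero eigenvalues of $\mathcal A_0$ are $\pm2\lambda_+$, $\pm2$ and $\pm2\lambda_-$. Its top eigenvector is $e_+=(v_+,\mu v_+^\top)/\sqrt2$, where $v_+$ is the unit vector along $(\mu,\lambda_+-1)$.

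Hence $\mathcal A$ has a simple top eigenvalue $\lambda=2\lambda_++O(h)$, with unit eigenvector $e=e_++O(h)$. Since $\lambda_+>2$, its other eigenvalues are at most $\lambda/2$. Its diagonal blocks vanish, so its rank is at most $2(d+1)$.

Let $g=\langle\Theta(0),e\rangle$ and $\theta_d=\max(\sqrt{\varepsilon d},1/\log d)$. By standard Gaussian norm bounds, the following hold with probability tending to one:

- $|\Theta(0)|\le C\varepsilon d$ and $\|\Theta(0)\|_*\le C\varepsilon\sqrt d$;
- the projection of $\Theta(0)$ onto the range of $\mathcal A$ has Euclidean norm at most $C\varepsilon\sqrt d$;
- $\theta_d\le|g|/\varepsilon\le1/\theta_d$.

We work on this event. On it, $|U|^2-|u|^2=o(1)$ at all times. The map $\Theta\mapsto-\Theta$ preserves both the flow and $\hat w$, so we may assume $g>0$.

Put $x(t)=ge^{\lambda t}$ and $Y(t)=e^{t\mathcal A}\Theta(0)-x(t)e$. Splitting $\Theta(0)$ between the kernel and the range of $\mathcal A$ gives

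$$\|Y\|_*\le C\varepsilon\sqrt d\,e^{\lambda t/2}\le C(\varepsilon d)^{1/4}\sqrt x,\qquad |Y|\le C\varepsilon d+C(\varepsilon d)^{1/4}\sqrt x.$$

Lemma C.1 now yields

$$|\Theta-xe_+|\le Cx^3+o(1)\qquad\text{while }x\le x_*. \tag{11}$$

Define $T_1$ by $x(T_1)=\sqrt{2/\lambda_+}$. The bounds on $g$ give the stated asymptotics of $T_1$.

On bounded sets, the vector field differs by $O(h)$ from $-\nabla|\mu-UNu|^2$. The latter has the exact solution

$$X_1(t)=\sqrt{2M(t)/\lambda_+}\;e_+,$$

along which $UNu=M(t)\mu$. As $t\to-\infty$, $X_1(t)=\sqrt{2/\lambda_+}\,e^{2\lambda_+t}e_++O(e^{6\lambda_+t})$. So (11) verifies hypothesis (a) of Lemma C.2 for $\Theta(T_1+\cdot)$. It also shows that both curves have norm at most $Ce^{-2\lambda_+S}+o(1)$ before time $T_1-S$. Therefore, for every fixed $T$,

$$\sup_{0\le t\le T_1+T}|\Theta(t)-X_1(t-T_1)|=o(1). \tag{12}$$

By a diagonal argument, (12) remains true for some $T=T_d\to\infty$ with $T_d\le\log d$. Put $t_1=T_1+T_d$.

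**Step 2: the mean prediction stays at $\mu$.** Let $J$ be the derivative of $\Theta\mapsto UNu$. Then

$$\dot\Theta=2J^\top r+f,\qquad \dot r=-2JJ^\top r-Jf,\qquad JJ^\top=UN^2U^\top+|Nu|^2I, \tag{13}$$

where $f=\nabla(2bK-\mathcal V)$.

Let $X_2=(\bar p\mu,\bar\kappa,\bar a)\in\mathbb R^{d+2}$ be the orbit of Lemma C.3, and put $C_0=(2+\sup|X_2|)^2$. Suppose that $|r|\le1/2$ and $hR^2\le C_0$. The first condition gives $|u||U|\ge1/(2\lambda_+)$. By the conservation law, $R\ge c$ and $|u|,|U|\ge cR$. The second condition and (10) give $|f|\le ChR$. Hence (13) implies

$$\frac d{dt}|r|^2\le R^2|r|\,(-c|r|+Ch). \tag{14}$$

At time $t_1$ we have $\Theta=X_1(\infty)+o(1)$ and $r=o(1)$. In a small fixed neighborhood of $X_1(\infty)$, (13) and (14) give

$$|r(t)|\le o(1)e^{-c(t-t_1)}+Ch,\qquad |\dot\Theta|\le C|r|+Ch.$$

So $\Theta$ moves by $o(1)$ up to time $t_2=t_1+\log^2d$, and $|r(t_2)|\le Ch$. In particular,

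$$(\kappa,a)(t_2)=(\kappa_1,0)+o(1),\qquad \kappa_1=e_\kappa^\top v_+/\sqrt{\lambda_+}>0.$$

For the rest of the proof, $\tau=2bh(t-t_2)$ denotes slow time measured from $t_2$, and a prime denotes $d/d\tau$. Let $\tau_{\max}\in(0,\infty]$ be the first time at which $hR^2=C_0$. By (13) and (14),

$$|r|\le Ch,\qquad |\Theta'|\le CR\qquad\text{on }[0,\tau_{\max}). \tag{15}$$

**Step 3: reduction to $(u,a)$.** Since $\langle\xi,E\rangle=0$, Lemma B.1 gives the exact identity

$$\frac12\frac d{dt}|\xi|^2=2r^\top\xi Nu+2bK_1-2\operatorname{tr}(\xi\Omega\xi^\top)-2a\operatorname{tr}(E\Omega_1\xi^\top).$$

On $[0,\tau_{\max})$, the vector $\xi Nu=\mu-r-ham$ is bounded. So the first term is $O(h)$. The second is $O(h^2R^2)=O(h)$, the third is nonpositive, and the fourth is $O(h^3R^4)=O(h)$. Integrating, and using $\|U\|\le|\xi|+hR$, we obtain

$$|\xi|+\|U\|\le C\sqrt{1+\tau}. \tag{16}$$

Insert (15) and (16) into (10), using $|U|^2=a^2+|\xi|^2$ and $h|\xi|^2|u|\le C_0|\xi|$. This gives

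$$\begin{aligned}u'&=ae_\kappa-ha^2H_du+O(\sqrt{1+\tau}),\\ a'&=\kappa-ha\,u^\top H_du+O(hR^2\sqrt{1+\tau}).\end{aligned} \tag{17}$$

**Step 4: initial growth on the plateau.** For bounded $\tau$, the error in the first line of (17) is as large as the main term. We remove it by a change of variable.

Fix any $\tau_0$. By (15), $R\le Ce^{C\tau_0}$ on $[0,\tau_0]$, so $\tau_0<\tau_{\max}$ for large $d$. Define

$$j=UNe_\kappa,\qquad l=(JJ^\top)^{-1}j,\qquad \tilde\kappa=\kappa+l^\top r.$$

In (13), the terms $2j^\top r$ cancel, leaving

$$\dot{\tilde\kappa}=f_\kappa-l^\top Jf+\dot l^{\,\top}r.$$

On $[0,\tau_0]$, both $l$ and $l'$ are bounded, $r=O(h)$, and $f/(2bh)=(ae_\kappa,\kappa E)+o(1)$. Also $J(e_\kappa,0)=j$ and $J(0,E)=hm=o(1)$. Therefore $\tilde\kappa=\kappa+o(1)$ and

$$\tilde\kappa'=\pi a+o(1),\qquad a'=\tilde\kappa+o(1),\qquad \pi=1-j^\top(JJ^\top)^{-1}j.$$

Since $JJ^\top\succeq jj^\top+|Nu|^2I$,

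$$1\ge\pi\ge\frac{|Nu|^2}{|Nu|^2+|j|^2}\ge c_1>0.$$

The constant $c_1$ does not depend on $\tau_0$, because $|u|$ and $|U|$ are comparable.

The solution of $y_1'=\pi y_2$, $y_2'=y_1$ starting from $(\kappa_1,0)$ is nonnegative, and so $(y_1+y_2)'\ge c_1(y_1+y_2)$. By Grönwall's inequality, $(\tilde\kappa,a)$ is within $o(1)$ of this solution. Thus

$$(\kappa+a)(\tau_0)\ge\kappa_1e^{c_1\tau_0}-o(1). \tag{18}$$

**Step 5: forgetting.** Put $W=(u,a)$ and $X=\sqrt h\,W$. On $[0,\tau_{\max})$, (17) reads

$$X'=\mathcal BX+\tilde F_3(X)+\sqrt h\,\psi(\tau),\qquad |\psi(\tau)|\le C\sqrt{1+\tau}, \tag{19}$$

where $\mathcal B(u,a)=(ae_\kappa,\kappa)$ and $\tilde F_3(u,a)=-(a^2H_du,\ a\,u^\top H_du)$. Extend $\psi$ by zero beyond $\tau_{\max}$.

The symmetric map $\mathcal B$ has eigenvalue $1$ on $e_\circ=(e_\kappa,1)/\sqrt2$. Its other eigenvalues are $0$ and $-1$. Set

$$\zeta=\langle W(\tau_0),e_\circ\rangle+\int_{\tau_0}^\infty e^{\tau_0-\tau}\langle\psi(\tau),e_\circ\rangle\,d\tau.$$

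By (18), $\zeta\ge\kappa_1e^{c_1\tau_0}/\sqrt2-C\sqrt{1+\tau_0}-o(1)$, with $C$ independent of $\tau_0$. We now fix $\tau_0$ so large that $\zeta\ge1$. Then also $\zeta\le C$.

Let $x(\tau)=\sqrt h\,\zeta e^{\tau-\tau_0}$. The solution of (19) without its cubic term, started from $X(\tau_0)$, equals $xe_\circ+Y$, where

$$|Y|\le C\sqrt h\,(1+\tau)^{3/2}\le Ch^{1/4}\sqrt x.$$

Indeed, the $e_\circ$-component of $Y$ is $-\sqrt h\int_\tau^\infty e^{\tau-\tau'}\langle\psi(\tau'),e_\circ\rangle\,d\tau'$, and the linear flow is nonexpansive on $e_\circ^\perp$. Lemma C.1 therefore gives

$$|X-xe_\circ|\le Cx^3+o(1)\qquad\text{while }x\le x_*\text{ and }\tau<\tau_{\max}. \tag{20}$$

Define $\tau_2$ by $x(\tau_2)=\sqrt2$. Then $\tau_2=\frac14\log d+O(1)$, so

$$T_2:=t_2+\frac{\tau_2}{2bh}=T_1+\frac{\sqrt d\log d}{8b}+O(\sqrt d).$$

For $\tau=O(\log d)$, (16) gives $hR^2=|X|^2+o(1)$. Hence $\tau_{\max}$ cannot be reached at such times while $|X|\le1+\sup|X_2|$.

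The curve $X_2$ solves (19) with $\psi=0$ and with $H$ in place of $H_d$. It equals $\sqrt2e^\tau e_\circ+O(e^{3\tau})$ as $\tau\to-\infty$. Thus (20) and (19) verify hypotheses (a) and (b) of Lemma C.2 for $X(\tau_2+\cdot)$. Before time $\tau_2-S$, both curves have norm at most $Ce^{-S}+o(1)$. We conclude that, for every fixed $S$, we have $\tau_2+S<\tau_{\max}$ and

$$\sup_{0\le\tau\le\tau_2+S}|X(\tau)-X_2(\tau-\tau_2)|=o(1). \tag{21}$$

On this interval, Lemma B.1, (15), (16) and (21) give

$$r=o(1),\qquad K=k(\tau-\tau_2)+o(1),\qquad \mathcal V=bV(\tau-\tau_2)+o(1).$$

For $t\le t_2$, Steps 1 and 2 give $UNu=M(t-T_1)\mu+o(1)$. There $\Theta$ is bounded, so $K,\mathcal V=o(1)$. Together with (2) and (3), this proves (6) up to slow time $\tau_2+S$.

**Step 6: all later times.** At slow time $\tau_2+S$,

$$L=b\big(1-2k(S)+V(S)\big)+o(1)=b(1-1/\gamma)+\eta_S+o(1),$$

where $\eta_S\to0$ as $S\to\infty$. The loss is nonincreasing, and $k_d\to1/\gamma$. So (4) shows that, at every later time,

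$$|r|^2+(K-1/\gamma)^2+\big|L-b(1-1/\gamma)\big|\le C|\eta_S|+o(1).$$

This controls $\alpha=1-\mu^\top r-K$ and $L_{\rm test}=L+2bK$ as well. Letting $d\to\infty$ and then $S\to\infty$ proves (6) uniformly in $t$. The final assertion of the theorem follows from (4). ∎

### Proof of Theorem 4.3

Symbols introduced in this proof are local to it.

**Step 1: convergence.** For $u\ne0$ we have $v\ne0$ almost surely, and (7) shows that $\mathbb E\varphi\varphi^\top\succ0$. By compactness, $\mathbb E|\hat w|^2\ge c|u|^2|U|^2$ for some $c=c(n,d,b)>0$. The loss is nonincreasing and $|U|^2-|u|^2$ is conserved, so every trajectory is bounded.

We use two published results.

- A bounded gradient trajectory of a real-analytic function converges to a critical point [Łojasiewicz, 1984].
- Let a $C^1$ map of Euclidean space have everywhere invertible derivative. The points whose iterates converge to a fixed point at which the derivative has an eigenvalue of modulus greater than one form a null set [J. D. Lee et al., 2019].

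Applying the second result to the time-one map shows that almost every trajectory converges to a point of $\mathcal S$.

At $u=0$, the $U$–$U$ block of the Hessian vanishes and the mixed block does not. So $u\ne0$ on $\mathcal S$.

For $u\ne0$, the loss is strictly convex in $U$, and its minimizer depends smoothly on $u$. Hence, at a point of $\mathcal S$, the function $\ell(u)=\min_UL(u,U)$ has zero gradient and positive semidefinite Hessian. At such a point $\hat w_i=\Pi w_i$, where $\Pi$ is now the $L^2$ projection onto the span of the uncentered coordinates of $\varphi$.

**Step 2: the reduced loss.** Suppose $\kappa\ne0$. Put $g=s/\sigma$, $\nu=m/(\sigma\kappa)$, $y=|\nu|^2$ and $\rho=\sigma\mu^\top\nu$. Define

$$\vartheta=\frac n{n+2},\quad \bar\omega=(d+2)\omega,\quad \eta=\frac1{1+\omega y/(d-1)},\quad D_0=y^2+d(d+2),\quad D=D_0+2\bar\omega y.$$

Choose coordinates with $\nu=\sqrt y\,e_1$. The range of $\Pi$ is spanned by the coordinates of $G(\nu+g)$ and by $g^\top G(\nu+g)$.

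For $i\ge2$, the $i$th coordinate of $G(\nu+g)$ has second moment $(n+d+1+y)/n$, and its inner product with $g_i$ is $1$. By reflection symmetry, it is orthogonal to the other features, to the constant $1$, and to $g_j$ for $j\ne i$.

By (7), the two remaining features have Gram matrix

$$\frac{n+d+1}n\begin{bmatrix}(1-\omega)y+1&(d+1-\bar\omega)\sqrt y\\ (d+1-\bar\omega)\sqrt y&y+(1-\omega)d(d+2)\end{bmatrix}.$$

The bracketed matrix has determinant $(1-\omega)D$. The inner products of these two features with $1$ are $(\sqrt y,d)$, and with $g_1$ they are $(1,\sqrt y)$. Inverting the matrix gives

$$\|\Pi1\|_{L^2}^2=\vartheta(1-f_0),\qquad \langle\Pi1,\Pi g_1\rangle=\vartheta\sqrt y\,f_1,\qquad \sum_i\|\Pi g_i\|_{L^2}^2=\vartheta\big(d(1-\omega)-f_2\big),$$

where

$$f_0=\frac{4\omega y+2d}D,\qquad f_1=\frac{2(\omega y+d)}D,\qquad f_2=\omega(1-\omega)\eta y+\frac{2(d-\omega\bar\omega)y}D.$$

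Since $w=\mu+\sigma g$, we obtain

$$\ell=1+b-\vartheta\big[1+b(1-\omega)-f_0+2\rho f_1-\sigma^2f_2\big], \tag{22}$$

$$\mu^\top\mathbb E\hat w=\vartheta(1-f_0+\rho f_1),\qquad K=\vartheta\big(1-\omega-f_2/d+\rho f_1/b\big). \tag{23}$$

**Step 3: locating $\mathcal S$.** Near $\kappa=0$, with $m\ne0$, (22) gives

$$\ell=\text{const}-4\vartheta\omega\sigma^2\,\frac{\kappa\,\mu^\top m}{|m|^2}+O(\kappa^2).$$

A critical point with $\kappa=0$ must have $\mu^\top m=0$. There the Hessian in the variables $(\kappa,\mu^\top m)$ has a zero diagonal entry and a nonzero off-diagonal entry, so it is indefinite. Thus $\kappa\ne0$ on $\mathcal S$.

As a function of $\nu$, (22) is a smooth radial function minus $2\vartheta\sigma f_1\mu^\top\nu$, and $f_1>0$. Its gradient at $\nu=0$ is nonzero. On each sphere its only critical points are $\pm\sqrt y\,\mu$, and the negative one is a nondegenerate maximum. So on $\mathcal S$ we have $\rho=\sigma\sqrt y>0$.

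Put $Y=y/d$. Then (23) becomes

$$\frac\alpha\vartheta=\omega-f_0+\frac{f_2}d+f_1\Big(\rho-\frac Y\rho\Big)=\alpha_1+f_1(\rho-1)\Big(1+\frac Y\rho\Big), \tag{24}$$

where

$$\alpha_1=\omega\Big[1+(1-\omega)\eta Y-\frac{2y}D-\frac{2y(y+\bar\omega)}{dD}\Big].$$

Let primes denote derivatives in $y$. Stationarity of (22) along the ray $\nu=\sqrt y\,\mu$ reads

$$f_2'=\frac{A_1}\rho+\frac{A_2}{\rho^2}, \tag{25}$$

where

$$\begin{aligned}A_1&=f_1+2yf_1'=f_1-\frac{4y(\omega y^2+2dy+d\bar\omega)}{D^2},\\ A_2&=-yf_0'=\frac{4y^2(\omega y+d)}{D^2},\\ f_2'&=\omega(1-\omega)\eta^2+\frac{2(d-\omega\bar\omega)\big(D-2y(y+\bar\omega)\big)}{D^2}.\end{aligned}$$

These formulas, together with $f_1\ge2d/D$, give

$$\begin{aligned}f_2'-A_1-A_2&=\omega\Big[(1-\omega)\eta^2-\frac{2(y+\bar\omega)D_0}{D^2}\Big],\\ A_1+2A_2&=f_1+\frac{4y(\omega y^2-d\bar\omega)}{D^2}\ge f_1\frac{D_0}D.\end{aligned} \tag{26}$$

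**Step 4: proof of (i).** First suppose $\rho\le1$, and put $\zeta=1/\rho-1\ge0$. Equation (25) says that $f_2'-A_1-A_2=\zeta(A_1+2A_2)+\zeta^2A_2$. By (26),

$$0\le\zeta f_1\le\omega\Big[(1-\omega)\eta^2\frac D{D_0}-\frac{2(y+\bar\omega)}D\Big]. \tag{27}$$

Since $1-\rho\le\zeta$, (24) and (27) give

$$\frac\alpha\vartheta\ge\alpha_1-(1+Y)\zeta f_1\ge\omega\Big[1+(1-\omega)\eta Y-(1+Y)(1-\omega)\eta^2\frac D{D_0}+\frac{2\bar\omega}D\Big].$$

The ratio $(d+2)y/D_0$ is at most $Y$, and by the AM–GM inequality it is at most $1/\sqrt2$. Hence $D/D_0\le1+\omega Y+\omega/\sqrt2$. Since $\eta\le1/(1+\omega Y)$, we get $\eta D/D_0\le1+\omega/\sqrt2$. The last bracket is therefore at least

$$1-(1-\omega)\eta-\frac{\omega(1+Y)\eta}{\sqrt2}\ge\Big(1-\frac1{\sqrt2}\Big)\frac{\omega(1+Y)}{1+\omega Y}\ge\frac\omega4.$$

Now suppose $\rho>1$. Then $\alpha/\vartheta\ge\alpha_1$ by (24). For $d\ge2$ we have $\eta D\ge d(d+2)$ and $1-\omega\ge3/(d+2)$. Thus $2y/D\le\frac23(1-\omega)\eta Y$, and

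$$\frac{\alpha_1}\omega\ge1-\frac{2y(y+\bar\omega)}{dD}+\frac13(1-\omega)\eta Y.$$

For $d\ge3$ the right side is at least $1-2/d\ge1/3$.

For $d=2$ we have $\omega\le1/4$, and the right side is at least $8/D+\frac13(1-\omega)\eta Y$. If $y\le2$, then $8/D\ge1/2$. If $y\ge2$, then $(1-\omega)\eta Y\ge\frac{n+2}{n+5}\ge\frac12$.

In every case $\alpha_1\ge\omega^2/4$. This proves (i).

**Step 5: the limit in (ii).** Take any points of $\mathcal S$ with $n\to\infty$, so that $\omega\to0$. It suffices to show $\ell\to0$, because then $\hat w-w\to0$ in $L^2$. Passing to a subsequence, assume that $x=\sqrt y$ converges in $[0,\infty]$.

Along the ray $\nu=x\mu$, the function (22) converges locally in $C^2$ to

$$\ell_\infty(x)=\frac{2d(1-\sigma x)^2}{x^4+d(d+2)}.$$

The derivative of $\ell_\infty$ is a positive function times $(\sigma x-1)(\sigma d(d+2)+2x^3-\sigma x^4)$. The second factor has exactly one nonnegative root. That root exceeds $2/\sigma$ and is a nondegenerate maximum of $\ell_\infty$. So a finite limit of $x$ must equal $1/\sigma$, and then $\ell\to0$.

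If $y\to\infty$, then eventually $D\le2y^2$, which gives $A_1\le0$. Also $A_2/\rho^2=O(y^{-2})$. By (25), $\omega\eta^2=O(y^{-2})$, so $\omega\eta y=O(\sqrt\omega)\to0$. Hence $f_0$, $\rho f_1$ and $f_2$ all tend to zero, and again $\ell\to0$.

**Step 6: the rise in (ii).** The quadratic part of $L$ is $-2\langle U,\mathcal Cu\rangle$, where

$$\mathcal Cu=\mathbb E[w\varphi^\top]=\big[\ \mu m^\top+\kappa\sigma^2I\quad\ (\mu^\top m+b\kappa)\mu+\sigma^2(m+\kappa\mu)\ \big].$$

This map does not depend on $n$. On $\{(p,0):p\perp\mu\}$, the operator $\mathcal C^*\mathcal C$ equals $(1+\sigma^4)I$. In the basis $(\mu,0),e_\kappa$ of the orthogonal complement, it has positive entries and first diagonal entry $1+(1+\sigma^2)^2$.

By the Perron–Frobenius theorem, its top eigenvalue is simple. The corresponding eigenvector $u$ has $m=\bar m\mu$ with $\bar m>\kappa>0$. Put $\bar q=\bar m+b\kappa+\sigma^2(\bar m+\kappa)$. At the point $(u,\mathcal Cu)$, formula (2) gives

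$$d\cdot\alpha=\bar m(d\bar m-\kappa)+b\kappa(\bar m-\kappa)+\bar q\big((d-1)\bar m-\kappa+db\kappa\big)>0.$$

Since $\alpha$ is bilinear in $(u,U)$, the simple top unit eigenvector $e$ of $\mathcal A=-\nabla^2L(0)$ satisfies $\alpha(e)>0$.

Choose a circular cone around $\pm e$ on which $\alpha(\Theta)\ge\alpha(e)|\Theta|^2/2$. The vector field is $\mathcal A\Theta+O(|\Theta|^3)$, uniformly in $n$. By the spectral gap, there is a radius $R_0=R_0(d,b)$ within which the cone is forward invariant and $|\langle\Theta,e\rangle|$ grows exponentially on it.

Write $\Theta(0)=\varepsilon\Xi$ with $\Xi$ standard Gaussian. Almost surely $\langle\Xi,e\rangle\ne0$, so $e^{t\mathcal A}\Xi$ enters the interior of the cone. As $\varepsilon\to0$, $\Theta(t)/\varepsilon\to e^{t\mathcal A}\Xi$ locally uniformly. So for small $\varepsilon$ the trajectory enters the cone before it reaches radius $R_0$. It then reaches that radius inside the cone, where $\alpha\ge\alpha(e)R_0^2/2$. This completes the proof of (ii).

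**Step 7: proof of (iii).** Fix $n$ and $d$. The right side of (27) is negative for large $y$. So if $\rho\le1$, then (27) bounds $y$, and then $\zeta$, in terms of $n$ and $d$ alone. This bounds $\sigma^2=\rho^2/y$ from below.

For small $b$, every point of $\mathcal S$ therefore has $\rho>1$ and $y>\sigma^{-2}$. By (24), $\alpha\ge\vartheta\alpha_1$ at these points. Finally, $\alpha_1\to1-(1+\omega)/d$ as $y\to\infty$. ∎
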